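# Selecting Efficient Coarse Correlated Equilibria Requires Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule has $s$ states if, for each of her possible payoff functions, every player acts as a time-invariant, privately randomizing automaton with at most $s$ states. Uncoupled rules with a fixed number of states are known to select efficient pure Nash equilibria as their noise vanishes. We show that such rules cannot select efficient coarse correlated equilibria in almost every game, not even in $2\times2$ Chicken. For $2\times 2$ games we determine the exact exponent: $(\log 1/\delta)^{1/2+o(1)}$ states per player are necessary and sufficient for the long-run frequencies of play to meet the incentive constraints and the optimal equilibrium welfare to within $\delta$. The lower bound lets players know their own payoff functions and observe all actions. The matching rule is completely uncoupled and works in every game without payoff ties. With three players who have three, three and two actions, a fixed number of states does not suffice to approach even the set of coarse correlated equilibria in almost every game.

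## 1 Introduction

This paper asks how much players must remember in order to learn a coarse correlated equilibrium. We consider *uncoupled* rules, which do not use the opponents' payoff functions [HMC03], and *completely uncoupled* rules, which use only a player's own actions and realized payoffs [FY06].

Trial and error learning [You09] shows that very little memory can go a long way. A player keeps a mood, a benchmark action and a benchmark payoff. In interdependent games, rules of this form select welfare-maximizing action profiles [MYP14], and welfare-maximizing pure Nash equilibria when pure equilibria exist [PY12]. Their accuracy improves as an experimentation rate tends to zero, while the set of states stays the same.

Marden [Mar13] extends this approach to efficient coarse correlated equilibria by letting the benchmark be a sequence of up to $w$ actions. This introduces a second parameter. With $n$ players, the frequencies that the benchmarks can realize have denominators at most $w^n$, so a resolution of $\delta$ calls for $w\ge\delta^{-1/n}$ and for at least $2^w$ states. A later variant with a common random signal has a similar granularity parameter [BMS15]. No-regret rules such as regret matching [HMC00] keep running sums, and so have infinitely many states. One might hope that a better choice of moods and probabilities would remove the growth in memory.

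The closest work on memory concerns Nash equilibrium. Hart and Mas-Colell [HMC06] study what finite recall and finite memory can achieve, and Babichenko [Bab10] counts the states needed to reach a pure equilibrium. Known obstacles to efficient outcomes are of other kinds, such as computational hardness in large games [BL15, AKS24] or the presence of a deviating player [SM26]. We know of no earlier bound showing that cooperating players in a game of fixed size need growing memory to reach a coarse correlated equilibrium.

We prove that the growth cannot be removed, and for $2\times2$ games we find its rate: $(\log1/\delta)^{1/2+o(1)}$ states per player. Thus the memory in [Mar13] can be cut from a power of $1/\delta$ bits to $(\frac12+o(1))\log_2\log(1/\delta)$ bits, not counting stored payoffs, and no further. With three players the obstacle can remain even when efficiency is dropped.

The reason is that long-run behavior is governed by resistance trees [You93], and resistances are *sums* of numbers contributed by the separate players. Finding the best correlated equilibrium of Chicken requires deciding on which side of one player's line the other player's point lies. A bounded number of comparisons of sums cannot do this.

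Several tools are borrowed. That incidence problems resist such comparisons is known from [BCS+21] and, in communication complexity, from [CLV19, CHHS23]. Our Lemma 1 is the argument of [BCS+21] with explicit constants, and Lemma 2 adapts the pigeonhole argument of [KLM17]. Markov chain estimates were used to prove lower bounds for probabilistic automata in [DS90]. Our rule uses a race between rare events, as in [Fre81, MYP14], signaling through actions, as in [Bab12], and the sphere construction behind dense Ruzsa–Szemerédi graphs [Beh46, RS78].

## 2 Preliminaries

Fix a *game form*, consisting of players $N=\{1,\dots,n\}$, $n\ge2$, and finite action sets $\mathcal A_i$ with $|\mathcal A_i|\ge2$. Let $\mathcal A=\prod_i\mathcal A_i$. A *game* $U$ is a list of payoff functions $U_i:\mathcal A\to[0,1]$, extended linearly to $\Delta(\mathcal A)$. It is *without ties* if every $U_i$ is injective. Welfare is $W=\sum_iU_i$. Unspecified constants depend only on the game form.

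A distribution $q\in\Delta(\mathcal A)$ is a *$\delta$-CCE* if

$$\sum_a q_a\big(U_i(a_i',a_{-i})-U_i(a)\big)\le\delta\qquad\text{for all } i\in N,\ a_i'\in\mathcal A_i .$$

A coarse correlated equilibrium (CCE) is a $0$-CCE. Let $W^*(U)$ be the largest welfare of a CCE. We call $q$ *$\delta$-efficient* if it is a $\delta$-CCE and $W(q)\ge W^*(U)-\delta$. We take $\delta$ small and write $L=\log(1/\delta)$.

**Definition 1.** An *uncoupled rule with $s$ states* assigns to each player $i$ and payoff function $U_i$ an automaton on $[s]=\{1,\dots,s\}$. The automaton consists of an initial distribution $\nu_i(x_i)$, action probabilities $\sigma_i(a_i\mid x_i)$, and transition probabilities $\tau_i(x_i'\mid x_i,a)$, where $a$ is the joint action just played. The players randomize independently.

The probabilities may depend on $U_i$ in any way. They may not depend on calendar time, and there is no common random signal. The joint state is a finite Markov chain, so the *long-run distribution*

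$$q_a(U)=\lim_{T\to\infty}\frac1T\sum_{t<T}\Pr[a(t)=a]$$

exists. If the empirical distribution of play approaches a closed convex set, almost surely or in probability, then $q(U)$ lies in that set.

In a *completely uncoupled rule*, a player starts without knowing $U_i$ and updates her state from her own action and realized payoff. Her state may contain real numbers, such as past payoffs. The rule has $s$ states if, for each $U_i$, at most $s$ states can be reached, whatever the others do. Such a rule is a special case of Definition 1. This covers the rules of [You09, PY12, MYP14], the rule of [Mar13] for each fixed $w$, and all stationary rules with fixed finite recall. In each case $s$ does not depend on the experimentation rate.

## 3 Algorithm Description

We now describe a completely uncoupled rule for $2\times2$ games, which will match our lower bound. The players know the game form and their own indices. Informally, the rule works as follows.

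- Each player first tabulates her own payoffs. From then on, actions serve as messages.
- The efficient equilibrium is approximated by one of sixteen candidates. Choosing among them takes a bounded number of *tests*, each of which asks for the sign of an inner product.
- A test is decided by a race between two rare events. Running the race requires reading a table with $O(L)$ entries.
- Neither player has enough states to hold a pointer into this table, so each holds half of it. A player reads an entry by guessing it, and a geometric check exposes wrong guesses.
- The players draw a joint action from the winning candidate, play it for a long time, and start over.

### 3.1 Notation

**The rounded program.** This part applies to every game form. Let $M=\lceil 2n/\delta\rceil$ and $\hat U_i=\lceil MU_i\rceil$. Each pair $(i,a_i')$ gives a constraint

$$\sum_a\kappa_aq_a\ge0,\qquad \kappa_a=\big\lceil M\big(U_i(a)-U_i(a_i',a_{-i})\big)\big\rceil,$$

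which is *owned* by player $i$. Let $\hat Q\subseteq\Delta(\mathcal A)$ be the polytope that these constraints define. It contains every CCE and consists of $(1/M)$-CCEs. Hence every maximizer of $\hat W=\sum_i\hat U_i$ over $\hat Q$ is $(\delta/2)$-efficient.

**Candidates.** In a $2\times2$ game each constraint involves only the two profiles of one row or one column. The four constraints are thus the four edges of a cycle on $\mathcal A$. This cycle contains sixteen paths, counting single vertices. A path $P$ is *admissible* if the two coefficients of each of its edges are nonzero and of opposite signs.

Let $P$ be admissible. For $a\in P$, let $f_a$ be the product, over the edges of $P$ owned by player 1, of $|\kappa_b|$, where $b$ is the endpoint of the edge farther from $a$ along $P$. Define $g_a$ in the same way from player 2's edges, and put $f_a=g_a=0$ off $P$. Then

$$q^P_a=\frac{f_ag_a}{\sum_bf_bg_b}$$

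is the unique distribution supported on $P$ for which the constraints of $P$ are tight.

**Tests.** The candidate $q^P$ satisfies a constraint if and only if $\sum_a\kappa_af_ag_a\ge0$. For a second admissible path $P'$, we have $\hat W(q^P)\ge\hat W(q^{P'})$ if and only if

$$\sum_{a,b}f_ag_af'_bg'_b\big(\hat U_1(a)-\hat U_1(b)+\hat U_2(a)-\hat U_2(b)\big)\ge0 .$$

Each condition has the form $\langle\phi,\psi\rangle\ge0$, where $\phi,\psi\in\mathbb Z^{32}$ have entries of absolute value at most $M^5$, player 1 knows $\phi$, and player 2 knows $\psi$. Expand the positive and negative parts of $\phi$ in binary, and add one term equal to $1/2$. The condition becomes

$$\sum_eb_ew_e>0,\qquad\text{where }\ \Big|\sum_eb_ew_e\Big|\ge\tfrac12 . \tag{1}$$

There are at most $J=O(L)$ terms. Player 1 knows the bits $b_e$ and player 2 knows the weights $w_e$. These numbers are not stored in the state. They enter only through the transition probabilities.

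**Indices.** Let $d$ be the least positive integer such that $m=2^d$ satisfies $m^{2d}/(dm^2)\ge J$. By pigeonhole, some sphere

$$Z=\{z\in[m]^d:\|z\|^2=r\}$$

has at least $m^d/(dm^2)$ points. We may therefore index the terms of (1) by $I=[m]^d\times Z$, padding with zeros.

### 3.2 Formal Algorithm Description

Fix $\epsilon,\gamma\in(0,1)$. Each player has a *register* holding a vector in $\{-2m,\dots,2m\}^d$. She also has scratch space for a bounded number of integers of size $O(dm^2)$. The players operate on their registers one coordinate at a time, exchanging that coordinate through the scratch space. They announce every bit that affects which step comes next.

**Initialization.** The players run through $\mathcal A$ in a fixed order and store their payoffs. In a game without ties, each can afterwards infer the joint action from her payoff. Each can therefore send one bit per period.

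**Lookup.** The index $(y,z)\in I$ is represented by $y$ in player 1's register and $z$ in player 2's. Player $i$ reads a one-bit *datum* attached to this index as follows.

1. The players rewrite the registers so that $i$ holds $y+z$ and the other player holds $y$.
2. In a single transition, player $i$ draws $z'\in Z$ uniformly, replaces her register content $u$ by $u-2z'$, and records her datum for the index $(u-z',z')$. She records $0$ if this pair is not in $I$. She does not store $z'$.
3. The players compute the squared distance between their registers. If it differs from $r$, the lookup *fails*. Otherwise they regard the registers as holding $y-z$ and $y$, and restore the representation of $(y,z)$.

**Test.** Write $w_e^\pm=\max(\pm w_e,0)$. A *pass* of type $+$ or $-$ runs through $I$, by counting through $[m]^d\times[m]^d$ and skipping pairs with $\|z\|^2\ne r$. At each index $e$ both players perform a lookup. Player 1's datum is $b_e$. Player 2's datum is a fresh coin that equals $1$ with probability $\epsilon^{w_e^\pm}$, where the sign is the type of the pass. The pass is aborted if a lookup fails, or if $b_e=1$ and the coin is $0$.

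The players repeat passes, with types chosen by a fair coin, until one is completed. They declare (1) true if and only if that pass has type $-$.

**Cycle.** After initialization the players repeat the following three phases forever.

- **Selection.** For each path in turn, they announce whether their own edges are admissible, test the four constraints, and test a feasible candidate against the best one so far. If no path survives, they take a fixed one-vertex path.
- **Sampling.** Player 1 draws $a$ with probability proportional to $f_a$ and announces it. Player 2 accepts with probability $g_a/M^2$. This is repeated until she accepts.
- **Holding.** They play $a$ repeatedly. In each period, with probability $\gamma$, player 1 plays her other action instead, which ends the cycle.

## 4 Main Results

To allow for any measure-theoretic genericity assumption, we let the designer of the rule discard an arbitrary Lebesgue-null set of games.

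**Theorem 1.** *For every game form there is $c>0$ with the following property. For every sufficiently small $\delta$ and every null set $\mathcal N$ of games, there is a finite set $\mathcal T$ of games outside $\mathcal N$ such that any uncoupled rule with $s$ states whose long-run distribution is $\delta$-efficient in every game of $\mathcal T$ satisfies*

$$s^n\ge \frac{c\,L}{(\log L)^2}.$$

*For the $2\times2$ form, $\mathcal T$ consists of games of Chicken.*

**Theorem 2.** *Suppose that $n\ge3$ and that players 1 and 2 each have at least three actions. Then the bound of Theorem 1 holds with "$\delta$-efficient" replaced by "a $\delta$-CCE".*

**Theorem 3.** *For each sufficiently small $\delta$ there are completely uncoupled rules under which, in every game without ties, the empirical distribution of play converges almost surely to a limit that is:*

*(a) $\delta$-efficient, with $\sqrt L\cdot2^{O(\sqrt{\log L})}$ states, for the $2\times2$ form;*

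*(b) $\delta$-efficient, with $L^{O(1)}$ states, for every game form;*

*(c) a $\delta$-CCE, with $O(1)$ states, for every two-player form.*

Theorems 1 and 3(a) give the exponent $1/2$ for $2\times2$ games, in which correlated and coarse correlated equilibria coincide. Theorems 1 and 3(b) show that the memory needed for efficiency is $\Theta(\log\log(1/\delta))$ bits in every game form. Part (c) is elementary, and shows that Theorem 2 needs a third player.

The lower bounds also exclude guarantees of the stochastic stability type, in which the noise may be chosen after the game.

**Corollary 1.** *There is no family of uncoupled rules, indexed by $\epsilon>0$ and with a bounded number of states, whose long-run distribution approaches the set of efficient CCEs as $\epsilon\to0$ in almost every game. For the forms of Theorem 2, no such family approaches the set of CCEs in almost every game.*

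*Proof.* Let $\mathcal N$ be the exceptional set, and choose $\delta$ with $cL/(\log L)^2>s^n$. Since $\mathcal T$ is finite, a single $\epsilon$ gives accuracy $\delta$ on all of $\mathcal T$. This contradicts Theorem 1 or Theorem 2. ∎

## 5 Proofs of the Lower Bounds

### 5.1 Three lemmas

**Lemma 1.** *Let $|X|+|Y|\le2^j$, and let $Q\subseteq X\times Y$ be the solution set of $m$ inequalities of the form $\phi(x)+\psi(y)\ge0$. If $Q$ contains no product of two 2-element sets, then $|Q|\le10^m2^{7j/6}$.*

*Proof.* Let $F(m,j)$ be the largest possible size of $Q$. Clearly $F(m,0)=0$ and $F(0,j)\le2^j$.

For $m,j\ge1$, take the last inequality and sort $X\sqcup Y$ by the keys $-\phi(x)$ and $\psi(y)$, putting elements of $X$ first in ties. The inequality then says that $x$ precedes $y$. Cut the list into two parts of size at most $2^{j-1}$. Pairs within a part contribute at most $2F(m,j-1)$. Pairs with $x$ in the first part and $y$ in the second satisfy the inequality automatically, and contribute at most $F(m-1,j)$. The remaining pairs contribute nothing. The bound follows by induction, because $2^{-1/6}+1/10<1$. ∎

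**Lemma 2.** *Let $H\subseteq\{-1,0,1\}^D$ be nonempty, and suppose that $\langle h,\omega\rangle\ge0$ for all $h\in H$. There are $h_1,\dots,h_t\in H$, with $t=O(D\log2D)$, such that the system*

$$0\le\langle h_1,\cdot\rangle\le\dots\le\langle h_t,\cdot\rangle$$

*holds at $\omega$ and implies $\langle h,\cdot\rangle\ge0$ for all $h\in H$.*

*Proof.* Scan $H$ in nondecreasing order of $\langle h,\omega\rangle$, and keep the first element. Suppose that $h_1,\dots,h_j$ have been kept, and put $\Delta_i=h_{i+1}-h_i$. Keep the next element unless it lies in $h_1+\operatorname{cone}(\Delta_1,\dots,\Delta_{j-1})$. The resulting system holds at $\omega$, and it implies the inequality of every discarded element.

Suppose that two different subsets of the indices $1,\dots,t-1$ give the same sum of the $\Delta_i$. Then for some $j$ we have $\Delta_j=\sum_{i<j}c_i\Delta_i$ with $c_i\in\{-1,0,1\}$. Hence $h_{j+1}=h_1+\sum_{i<j}(1+c_i)\Delta_i$, and $h_{j+1}$ would have been discarded. All subset sums are therefore distinct, so $2^{t-1}\le(4t+1)^D$. ∎

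Consider now a directed multigraph in which every vertex can reach a root $\rho$. A *tree* means a spanning tree directed toward $\rho$. We use the duality theorem for minimum trees [Edm67, Ful74]. It states that, for nonnegative edge resistances $r_e$, there are a laminar family $\Lambda$ of nonempty sets of non-root vertices and numbers $y_V$, $V\in\Lambda$, such that

$$y_V\ge0\ \ (V\in\Lambda),\qquad \sum_{V\in\Lambda:\ e\text{ leaves }V}y_V\le r_e\ \ \text{for every edge }e, \tag{2}$$

and $\sum_Vy_V$ equals the minimum resistance of a tree. Conversely, for arbitrary real resistances, any solution of (2) makes $\sum_Vy_V$ a lower bound on the resistance of every tree, since a tree leaves each $V$.

**Lemma 3.** *Suppose that the graph has $S$ non-root vertices and $O(S^2)$ edges, and that each $r_e$ is a sum of distinct coordinates of a vector $\omega\in\mathbb R^D$, where $D=O(S)$. Let $R(\omega)$ be the minimum resistance of a tree. Then $\mathbb R^D_{\ge0}$ is covered by $\exp(O(S\log^22S))$ cones, each defined by $O(S\log2S)$ linear inequalities, on each of which $R$ is linear.*

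*Proof.* Given $\omega\ge0$, choose a minimum tree $T$ and a family $\Lambda$ as above. Laminarity gives $|\Lambda|\le2S$. The maximum of $\sum_Vy_V$ subject to (2) equals $R(\omega)$ and is attained at a vertex. This vertex is determined by a basis of $|\Lambda|$ tight constraints. It therefore equals $\mathsf B\omega$, where the linear map $\mathsf B$ depends only on $\Lambda$ and the basis.

Regard (2) as a set $H$ of $O(S^2)$ homogeneous inequalities in the $O(S)$ variables $(\omega,y)$. Its coefficients lie in $\{-1,0,1\}$. Apply Lemma 2 at $(\omega,\mathsf B\omega)$. Let the cone consist of all $\omega'$ such that $(\omega',\mathsf B\omega')$ satisfies the resulting system and $\sum_V(\mathsf B\omega')_V$ is at least the resistance of $T$ at $\omega'$.

This cone contains $\omega$. At each of its points $\mathsf B\omega'$ solves (2), so $T$ is a minimum tree. Hence $R$ is linear on the cone.

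The cone is specified by $T$, $\Lambda$, the basis and the sequence $h_1,\dots,h_t$. A laminar family is encoded by a forest on at most $3S$ nodes, so each of the first three has $\exp(O(S\log2S))$ possibilities. The sequence has $|H|^{O(S\log2S)}$ possibilities. ∎

### 5.2 From learning rules to incidences

Let $k\ge2$ be a power of two. A *line* is a pair $\ell\in[k]\times[k^2]$. A *probe* is a pair $p\in[k]\times\{\frac12,\frac32,\dots,2k^2+\frac12\}$. We say that $p$ is *above* $\ell$ if $p_2>\ell_1p_1+\ell_2$, and *below* $\ell$ otherwise. For $E\subseteq\mathcal A$ write $q_E=\sum_{a\in E}q_a$.

**Proposition 1.** *Let $U^{\ell p}$ be games in which player 1's payoff function depends only on $\ell$, and the other payoff functions depend only on $p$. Suppose that an uncoupled rule with $s$ states, a set $E\subseteq\mathcal A$ and a number $\theta>0$ satisfy*

$$q_E(U^{\ell p})\ge\theta\ \text{ if $p$ is above $\ell$},\qquad q_E(U^{\ell p})\le\theta/k\ \text{ if $p$ is below $\ell$}.$$

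*Then $\log k=O(S\log^22S)$, where $S=s^n$.*

*Proof.* **Step 1: positive probabilities.** Replace the long-run distribution by the discounted average $\lambda\sum_t(1-\lambda)^t\Pr[a(t)=\cdot\,]$, which converges to it as $\lambda\to0$. For fixed $\lambda$ this average is continuous in the automata. There are finitely many games. We can therefore fix a small $\lambda$, and then mix every $\nu_i,\sigma_i,\tau_i$ slightly with the uniform distribution, while changing each $q_E$ by at most $\theta/(2k)$.

Now all probabilities are positive, $q_E\ge\theta/2$ above, and $q_E\le2\theta/k$ below. Moreover,

$$q_a=\sum_x\mu(x)\prod_i\sigma_i(a_i\mid x_i),$$

where $\mu$ is the stationary distribution of the chain on $[s]^n$ that restarts from $\prod_i\nu_i$ with probability $\lambda$ in each period.

**Step 2: trees.** For $B\in\{E,\mathcal A\}$ and a constant $\beta\in(0,1)$, form a graph on $[s]^n\cup\{\rho\}$ with the following edges:

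- for $x\ne x'$ and $a\in\mathcal A$, an edge $x\to x'$ of weight $(1-\lambda)\prod_i\sigma_i(a_i\mid x_i)\tau_i(x_i'\mid x_i,a)$;
- for $x\ne x'$, an edge $x\to x'$ of weight $\lambda\prod_i\nu_i(x_i')$;
- for $a\in B$, an edge $x\to\rho$ of weight $\beta\prod_i\sigma_i(a_i\mid x_i)$.

The resistance of an edge is minus the logarithm of its weight. Let $R_B$ be the minimum resistance of a tree. Choose $\beta$ so small that, in all our games, every minimum tree has exactly one edge into $\rho$. Let $Z_B$ be the sum, over trees with exactly one edge into $\rho$, of the product of the edge weights.

The Markov chain tree theorem [FW84] says that $\mu(x)$ is proportional to the sum, over spanning trees of the state space directed toward $x$, of the product of the transition probabilities. Expanding each transition probability into its $|\mathcal A|+1$ terms gives $q_E=Z_E/Z_{\mathcal A}$. There are at most $K=(S(|\mathcal A|+1))^S$ trees, so $e^{-R_B}\le Z_B\le Ke^{-R_B}$. Therefore

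$$|\log q_E+R_E-R_{\mathcal A}|\le\log K .$$

If $k\le4K^2$, we are done. Otherwise there is a number $h$ such that

$$R_E-R_{\mathcal A}<h\ \text{ if $p$ is above $\ell$},\qquad R_E-R_{\mathcal A}>h\ \text{ if $p$ is below $\ell$}. \tag{3}$$

**Step 3: cones.** Let $\omega(\ell,p)$ list the negative logarithms of $\lambda$, $1-\lambda$, $\beta$ and all entries of all $\nu_i,\sigma_i,\tau_i$. It has $O(s^2)=O(S)$ coordinates, and each resistance is a sum of distinct coordinates. So Lemma 3 applies to both graphs.

Because the rule is uncoupled, each coordinate depends only on $\ell$ or only on $p$. Every affine inequality in $\omega(\ell,p)$ thus has the form $\phi(\ell)+\psi(p)\ge0$.

**Step 4: counting.** For an integer point $p\in[k]\times[2k^2]$, let $p^\pm=(p_1,p_2\pm\frac12)$. Then $p$ lies on $\ell$ if and only if $p^+$ is above $\ell$ and $p^-$ is below it. There are $3k^3$ lines and integer points in total, and $k^4$ incidences.

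Choose four cones $C_E^\pm,C_{\mathcal A}^\pm$ from Lemma 3. Let $Q$ be the set of pairs $(\ell,p)$ such that:

- $\omega(\ell,p^\pm)\in C_E^\pm\cap C_{\mathcal A}^\pm$ for both signs;
- $R_E-R_{\mathcal A}\le h$ at $(\ell,p^+)$, and $R_E-R_{\mathcal A}\ge h$ at $(\ell,p^-)$.

By (3), every pair in $Q$ is an incidence, and the sets $Q$ together cover all incidences. Since $R_E$ and $R_{\mathcal A}$ are linear on the cones, $Q$ is defined by $O(S\log2S)$ inequalities of the form in Lemma 1. Two lines share at most one point, so that lemma applies. Summing over the choices of cones gives

$$k^4\le\exp\big(O(S\log^22S)\big)\cdot(4k^3)^{7/6}.$$

Hence $k^{1/2}\le\exp(O(S\log^22S))$. ∎

### 5.3 The hard games

We use bounded payoffs here and normalize them in Section 5.4. Put

$$u=1+\frac{\ell_1}k,\quad v=\frac{\ell_1}k-\frac{\ell_2}{k^2},\qquad u'=1+\frac{p_1}k,\quad v'=u'+\frac{p_2}{k^2}.$$

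Then $u,u'\in[1,2]$, $v\in[-1,1]$ and $v'\in[1,\frac92]$. Also

$$\Phi:=v+v'-uu'=\frac{p_2-\ell_1p_1-\ell_2}{k^2}.$$

Thus $\Phi\ge1/(2k^2)$ if $p$ is above $\ell$, and $\Phi\le-1/(2k^2)$ if it is below. For each of the two families that follow, we find a set $E$ and constants $c_0,C_0>0$ such that

$$q_E\ge c_0k^{-2}-C_0\delta\ \text{ above},\qquad q_E\le C_0\delta k^2\ \text{ below}. \tag{4}$$

The first family consists of games of Chicken, in which each player yields ($Y$) or dares ($D$). Player 1 chooses the row.

| | $Y$ | $D$ |
|---|---|---|
| $Y$ | $9+v,\ \ 8+v'$ | $4,\ \ 13$ |
| $D$ | $13-u,\ \ 4$ | $0,\ \ 4-(5-v')/u'$ |

**Lemma 4.** *In these games every $\delta$-efficient $q$ satisfies (4) with $E=\{YY\}$.*

*Proof.* Welfare is $17+v+v'$ at $YY$, $17$ at $YD$, $17-u$ at $DY$, and at most $4$ at $DD$. Player 2's gain from deviating to $D$ is $(5-v')(q_{YY}-q_{DY}/u')$. This is at most $\delta$, so $q_{DY}\ge u'q_{YY}-4\delta$. Hence

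$$W(q)-17\le(v+v')q_{YY}-uq_{DY}\le\Phi q_{YY}+8\delta. \tag{5}$$

Suppose that $p$ is below $\ell$. Since $YD$ is a Nash equilibrium, $W(q)\ge17-\delta$. Then (5) gives $q_{YY}\le18\delta k^2$.

Suppose that $p$ is above $\ell$. Put weights proportional to $1,2,u',0$ on $YY,YD,DY,DD$. Up to normalization, player 1 gains $(4-u-v)-8<0$ by deviating to $D$, and $-u'(4-u-v)<0$ by deviating to $Y$. Player 2's corresponding gains are $0$ and $-2(5-v')<0$. So this distribution is a CCE, and

$$W^*\ge17+\frac{\Phi}{3+u'}\ge17+\frac1{10k^2}.$$

The first inequality in (5) now gives $6q_{YY}\ge1/(10k^2)-\delta$. ∎

The second family has three players. Players 1 and 2 each choose a vertex $a_1,a_2\in\mathbb R^2$ of the triangle with vertices $(-6,-6)$, $(18,-6)$ and $(-6,18)$. This triangle contains $[-6,6]^2$. Player 3 chooses $a_3\in\{0,1\}$. Let

$$\alpha=\Big(\frac1u,\frac vu\Big),\qquad\alpha'=\Big(\frac{v'}{u'},\frac1{u'}\Big).$$

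Both vectors lie in $[-5,5]^2$, and $\alpha\cdot\alpha'-1=\Phi/(uu')$. The payoffs are

$$\begin{aligned}
U_1&=a_1\cdot(a_2-\alpha)-a_3\,(a_1\cdot a_2),\\
U_2&=-a_2\cdot(a_1-\alpha')-a_3\,(\alpha'\cdot a_2),\\
U_3&=a_3\,(a_1\cdot a_2-1).
\end{aligned}$$

Player 3 bets on the value of $a_1\cdot a_2$. The terms containing $a_3$ in the other two payoffs prevent her from profiting by correlating her bet with their play.

**Lemma 5.** *In these games every $\delta$-CCE satisfies (4) with $E=\{a_3=1\}$.*

*Proof.* Each payoff is affine in the player's own action. The incentive constraints of players 1 and 2 therefore extend to deviations to any point of the triangle.

Consider the deviations of player 1 to $\alpha'$, of player 2 to $\alpha$, and of player 3 to $0$. At the profile $a$, the three gains are

$$\begin{aligned}
&-(a_1-\alpha')\cdot(a_2-\alpha)+a_3\,(a_1-\alpha')\cdot a_2,\\
&\phantom{-}(a_1-\alpha')\cdot(a_2-\alpha)+a_3\,\alpha'\cdot(a_2-\alpha),\\
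&-a_3\,(a_1\cdot a_2-1).
\end{aligned}$$

Their sum is $a_3(1-\alpha\cdot\alpha')$. Taking expectations gives $(1-\alpha\cdot\alpha')q_E\le3\delta$. If $p$ is below $\ell$, then $1-\alpha\cdot\alpha'\ge1/(8k^2)$, so $q_E\le24\delta k^2$.

Now let $p$ be above $\ell$. Put $t=\delta+q_E$ and $\chi=\mathbb E_q[(a_1-\alpha')\cdot(a_2-\alpha)]$. Every term containing $a_3$ has expectation $O(t)$. For $z\in[-1,1]^2$, the deviations of player 1 to $\alpha'+z$ and of player 2 to $\alpha+z$ give

$$z\cdot\mathbb E_q[a_2-\alpha]-\chi\le O(t),\qquad \chi-z\cdot\mathbb E_q[a_1-\alpha']\le O(t).$$

Taking $z=0$ shows that $|\chi|=O(t)$. Varying $z$ then shows that $\mathbb E_qa_1=\alpha'+O(t)$ and $\mathbb E_qa_2=\alpha+O(t)$. Hence $\mathbb E_q[a_1\cdot a_2]=\alpha\cdot\alpha'+O(t)$. Player 3's deviation to $1$ now gives

$$\frac1{8k^2}\le\alpha\cdot\alpha'-1\le O(t),$$

which is the first half of (4). ∎

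### 5.4 Proof of Theorems 1 and 2

We use the Chicken games for Theorem 1 and the three-player games for Theorem 2. In both families player 1's payoffs depend only on $\ell$, and the others' only on $p$.

**Embedding in the given form.** Let $U^0$ be one of these games. Give each additional player one action and payoff zero in $U^0$. Identify the action sets of $U^0$ with subsets $\mathcal A_i^0\subseteq\mathcal A_i$, fix retractions $\pi_i:\mathcal A_i\to\mathcal A_i^0$, and set

$$U_i(a)=U_i^0(\pi(a))-\mathbf 1\{a_i\notin\mathcal A_i^0\}.$$

Applying $\pi$ to a distribution does not lower any player's payoff, and does not change her payoff from deviating to an action in $\mathcal A_i^0$. It therefore maps $\delta$-CCEs of $U$ to $\delta$-CCEs of $U^0$ with no loss of welfare. Conversely, every CCE of $U^0$ is a CCE of $U$. So the two games have the same $W^*$, and Lemmas 4 and 5 hold for $U$ with the set $\pi^{-1}(E)$. A fixed increasing affine map now brings all payoffs into $(0,1)$, and changes only the constant $C_0$.

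**Avoiding the null set.** For each $\ell$, add independent uniform noise in $[-\zeta,\zeta]$ to every entry of player 1's payoff function. For each $p$, do the same for the other players. The required dependence on $\ell$ and $p$ is preserved. Each of the finitely many games now has an absolutely continuous distribution, so almost surely none lies in $\mathcal N$. Fix such an outcome and call the resulting set $\mathcal T$. For small $\zeta$ the payoffs stay in $[0,1]$, and Chicken games remain Chicken games.

A $\delta$-CCE of a perturbed game is a $(\delta+2\zeta)$-CCE of the original, and welfare changes by at most $n\zeta$. For Theorem 1 we also need $W^*$ not to drop. The uniform distribution on $\{YD,DY\}$ satisfies all four constraints of Chicken strictly. Mix an efficient CCE of $U^0$ with a small multiple of it. The mixture satisfies every constraint of $U$ strictly, except those in which an additional player deviates to the action she already plays with probability one. It therefore remains a CCE after any sufficiently small perturbation. For small $\zeta$, it follows that $\delta$-efficiency in the perturbed game implies $3\delta$-efficiency in the original. So (4) holds on $\mathcal T$, with a larger $C_0$.

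**Choosing $k$.** The constants in (4) do not depend on $k$. Let $k$ be the largest power of two with $k^5\le c_0/(2C_0\delta)$, and let $\theta=c_0/(2k^2)$. Then (4) gives $q_E\ge\theta$ above and $q_E\le\theta/k$ below. Since $\log k=\Omega(L)$, Proposition 1 yields $S\log^22S=\Omega(L)$. Hence $s^n=S=\Omega(L/\log^2L)$. ∎

## 6 Proof of Theorem 3

**Part (a).** We analyze the rule of Section 3.

*Every vertex of $\hat Q$ is a candidate.* Let $q$ be a vertex with support $B$. Call an edge *active* if its constraint is tight at $q$ and has a nonzero coefficient at some profile of $B$. Both endpoints of an active edge lie in $B$, and its coefficients have opposite signs.

Suppose that the active edges do not connect $B$, and let $q'\ne q$ be $q$ conditioned on one component. Every constraint that is tight at $q$, including the nonnegativity constraints, is tight at $q'$. Then $q\pm t(q'-q)\in\hat Q$ for small $t>0$, a contradiction. So the active edges contain a spanning tree of $B$. This tree is an admissible path $P$, and $q=q^P$.

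*Lookups.* After the second step of a lookup, the two registers differ by $z-2z'$. Since $\|z\|^2=\|z'\|^2=r$,

$$\|z-2z'\|^2=r+2\|z-z'\|^2 .$$

The lookup therefore succeeds exactly when $z'=z$, which has probability $1/|Z|$. In that case $(u-z',z')=(y,z)$, so the correct datum is read and the index is restored.

*Tests.* A pass of type $\pm$ is completed with probability

$$|Z|^{-2|I|}\,\epsilon^{\sum_eb_ew_e^\pm}.$$

The ratio of the probability for type $+$ to that for type $-$ is $\epsilon^{\sum_eb_ew_e}$. By (1), a test errs with probability at most $\sqrt\epsilon$. Its expected duration is bounded by a function of $\delta$ and $\epsilon$.

*Convergence.* The selection phase makes at most $80$ tests. If all are correct, it returns a fixed maximizer $\hat q$ of $\hat W$ over $\hat Q$. It always returns an admissible path $P$. Since $1\le g_a\le M^2$ on $P$, the sampling phase takes at most $M^2$ attempts in expectation and produces $a\sim q^P$. The law $\tilde q$ of the sampled profile thus satisfies $\|\tilde q-\hat q\|_1\le160\sqrt\epsilon$.

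The cycles are independent and identically distributed. The number of periods for which $a$ is held is independent of $a$ and has mean $(1-\gamma)/\gamma$. The expected length of the rest of the cycle is bounded uniformly over games and over $\gamma$. By the strong law of large numbers, the empirical distribution converges almost surely, and its limit tends to $\tilde q$ uniformly as $\gamma\to0$.

Choose $\epsilon$ and then $\gamma$ so that the limit is within $\ell_1$-distance $\delta/(2n)$ of $\hat q$. Since $\hat q$ is $(\delta/2)$-efficient, the limit is $\delta$-efficient.

*States.* Given $U_i$, the stored payoffs take a bounded number of values. So do the phase, the paths under consideration, the name of the current test and the sampled profile. The register takes $(4m+1)^d$ values and the scratch space $2^{O(d)}$. (Values that would leave their ranges are truncated; this never happens when both players follow the rule in a game without ties.) The total is $2^{d^2+O(d)}$. The minimality of $d$ gives $2^{2d^2}\le J\cdot2^{O(d)}$ and $d=O(\sqrt{\log J})$. Since $J=O(L)$, the number of states is $\sqrt L\cdot2^{O(\sqrt{\log L})}$.

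**Part (b).** Initialization and holding work in every game form, so only selection and sampling need to be replaced.

By Cramer's rule, each vertex of $\hat Q$ is proportional to a vector of signed minors of the constraint matrix, with the nonnegativity constraints included. An optimal vertex can thus be computed as a nonnegative integer vector $(N_a)$, using a bounded number of additions, subtractions, multiplications and comparisons of $O(L)$-bit integers. These operations are computable in logarithmic space, and so is any bounded composition of them. Hence a deterministic machine with $O(\log L)$ bits of work space can compute bit $j$ of $N_a$, given read access to the numbers $\kappa$ and $\hat U_i$.

Player 1 simulates this machine. When it needs an input bit, she broadcasts the address and the owner replies. To sample, she draws $a$ uniformly and draws one of the $O(L)$ bit positions $j$ with probability proportional to $2^j$. She accepts $a$ if bit $j$ of $N_a$ is $1$, and otherwise repeats. The accepted profile has probability proportional to $N_a$, and she announces it. Every player uses $L^{O(1)}$ states, and convergence follows as in part (a).

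**Part (c).** After initialization, the players go through all pairs of nonempty sets $B_1\subseteq\mathcal A_1$ and $B_2\subseteq\mathcal A_2$. Player $i$ approves a pair if there is a mixed strategy of the opponent, supported in $B_{-i}$, against which every action in $B_i$ is a best response. She fixes one such strategy.

By Nash's theorem some pair is approved by both. For the first such pair, the two strategies form a Nash equilibrium. In each cycle, each player draws the opponent's action from the strategy she has fixed and announces it, and the resulting profile is held. The number of states does not depend on $\gamma$. For small $\gamma$ the limiting frequencies form a $\delta$-CCE. ∎

## 7 Conclusion

The growing benchmark sequences of [Mar13] can be replaced by something far smaller, but not by a fixed set of moods. For $2\times2$ games, efficient coarse correlated equilibrium costs $(\log1/\delta)^{1/2+o(1)}$ states per player. In $3\times3\times2$ games, approaching the equilibrium set at all requires unbounded memory.

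The results have limits. The lower bounds do not cover rules that consult calendar time or a common random signal. The rules of Theorem 3 serve to show that the bounds are tight: they store payoffs exactly, require a known game form, and can be extremely slow. We have not determined the exponent of $\log(1/\delta)$ beyond the $2\times2$ form. Nor do we know whether a fixed number of states can approach the coarse correlated equilibria of almost every $2\times2\times2$ game.
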